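# Matching pursuit with fluctuating search depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** At its $m$th iteration, a greedy algorithm with restricted depth search inspects only the first $N_m$ elements of a dictionary. In a Hilbert space the Chebyshev version is known to converge whenever $N_m\to\infty$. We show that this fails for the pure greedy algorithm (matching pursuit), and we find how irregular the depth may be. For $a\ge1/2$, the condition $N_m=m^a(1+O(m^{-\eta}))$ guarantees convergence for all dictionaries and all elements if and only if $\eta\ge1/4$. For $\eta<1/4$ the algorithm can diverge on a combination of the first two dictionary elements.

## 1. Introduction

Let $H$ be a real Hilbert space, and let $\mathcal D=\{\pm\psi_j\}_{j=1}^\infty$ be a dictionary in $H$, that is, a system of unit vectors with dense span. Put $\mathcal D(n):=\{\pm\psi_j\}_{j=1}^n$, and let $A_1(\mathcal D(n))$ be its convex hull. Fix $t\in(0,1]$ and a *depth sequence* $\mathcal N=\{N_m\}_{m=1}^\infty$ of natural numbers. We study the Restricted Weak Greedy Algorithm.

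**RWGA.** Start with $f_0:=f$ and $G_0:=0$. Iteration $m\ge1$ has three parts.

1). Select $\varphi_m\in\mathcal D(N_m)$ such that
$$c_m:=\langle f_{m-1},\varphi_m\rangle\ge t\max_{g\in\mathcal D(N_m)}\langle f_{m-1},g\rangle .$$

2). Put $G_m:=G_{m-1}+c_m\varphi_m$.

3). Put $f_m:=f-G_m$.

For $t=1$ we call it the Restricted Pure Greedy Algorithm (RPGA). Convergence means that $\|f_m\|\to0$ for every admissible choice of the $\varphi_m$.

If $G_m$ is instead the best approximant to $f$ from $\operatorname{span}\{\varphi_j\}_{j\le m}$, one obtains Temlyakov's Restricted Weak Chebyshev Greedy Algorithm (RWCGA) [13]. His theorems ask only that $N_m$ be large, so the search may be deep at one iteration and much shallower at the next. We ask whether this freedom survives without the Chebyshev step.

**Theorem 1.1.** *Let $a\ge1/2$, $\eta>0$ and $t\in(0,1]$. The RWGA converges for all $H$, $\mathcal D$, $f$ and all depth sequences satisfying*
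$$N_m=m^a\bigl(1+O(m^{-\eta})\bigr)\tag{1.1}$$
*if and only if $\eta\ge1/4$.*

For instance, $N_m=m+O(m^{3/4})$ guarantees convergence, while $N_m=m+O(m^{3/4+\varepsilon})$ does not. Section 2 proves sufficiency and gives rates of convergence. Section 3 proves necessity.

For unrestricted search, convergence goes back to Jones [4]; see [12, 11] for later developments. Greedy steps with respect to several dictionaries, used in an arbitrary order, were studied by Borodin and Kopecká [2]. Such steps include orthogonal projections onto subspaces [1], so they can diverge by the examples of Paszkiewicz [8] and Kopecká and Müller [6]. Those examples use infinite families that are not nested, whereas the sets $\mathcal D(N_m)$ are finite, nested and exhaust $\mathcal D$. We know of no earlier result on the RWGA with nonmonotone depth.

## 2. Convergence of the RWGA

The result for the Chebyshev algorithm, specialized to our setting, is the following.

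**Theorem 2.1** (Temlyakov, 2005 [13]). *If $N_m\to\infty$, then the RWCGA converges for every $f\in H$.*

Let $\omega=\{\omega_j\}$ be a nondecreasing sequence of natural numbers. We say that $\mathcal N$ has *lag* $\omega$ if
$$N_m\ge N_j\quad\text{whenever}\quad m\ge j+\omega_j .$$
Nondecreasing sequences have lag $\omega_j=1$. If (1.1) holds with $a>0$ and $0<\eta\le1$, then $N_m^{1/a}=m+O(m^{1-\eta})$, and so $\mathcal N$ has lag $\lceil Cj^{1-\eta}\rceil$. Hence the next theorem contains the sufficiency part of Theorem 1.1.

**Theorem 2.2.** *Suppose that $N_m\to\infty$ and that $\mathcal N$ has a lag $\omega$ with*
$$\sum_{m=1}^\infty\omega_m^{-4/3}=\infty .$$
*Then the RWGA converges for every $f\in H$.*

We use the relations
$$\|f_{m-1}\|^2-\|f_m\|^2=c_m^2,\qquad \langle f_m,\varphi_m\rangle=0,\qquad |\langle f_{m-1},\varphi_j\rangle|\le c_m/t\ \text{ if } N_j\le N_m.\tag{2.1}$$

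The main tool bounds the displacement of the residual by the loss of its squared norm. Sakai [9] used an inequality of this kind for quasi-periodic products of projections. For $n$ arbitrary projections the factor is of order $n$. Nestedness reduces it to $n^{1/3}$.

**Lemma 2.1.** *For every depth sequence and all $k\ge0$, $n\ge1$,*
$$\|f_k-f_{k+n}\|^2\le40\,(n/t^2)^{1/3}\bigl(\|f_k\|^2-\|f_{k+n}\|^2\bigr).\tag{2.2}$$

*Proof.* Let $E:=\sum_{k<j\le k+n}c_j^2$. We may assume $E>0$. Put $\lambda:=t^{1/3}n^{-1/6}E^{1/2}$, and call $j\in(k,k+n]$ *large* if $c_j>\lambda$ and *small* otherwise. The large coefficients have sum at most $E/\lambda$, and all the coefficients have sum at most $(nE)^{1/2}$. If every index is large, then $\|f_k-f_{k+n}\|\le E/\lambda$, which gives (2.2).

Otherwise, choose a small index $i$ with the greatest $N_i$. Put $y:=f_{i-1}$ and $R:=\max_{k\le j\le k+n}\|f_j-y\|$. By (2.1),
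$$|\langle y,\varphi_j\rangle|\le\lambda/t\ \text{ for small } j,\qquad |\langle y,\varphi_j\rangle|=|\langle y-f_j,\varphi_j\rangle|\le R\ \text{ for large } j.$$
Since $\|f_j-y\|^2=\|f_j\|^2-\|y\|^2-2\langle y,f_j-y\rangle$, we obtain
$$R^2\le E+2\lambda t^{-1}(nE)^{1/2}+2RE/\lambda .$$
The last term is at most $R^2/2+2E^2/\lambda^2$. Therefore $R^2\le10(n/t^2)^{1/3}E$, and $\|f_k-f_{k+n}\|\le2R$ gives (2.2). $\square$

*Proof of Theorem 2.2.* For $m\ge1$ let $m'$ be the largest $j$ with $j+\omega_j\le m$, or $0$ if there is no such $j$. Then $m-\omega_m\le m'\le m-1$, and $\varphi_1,\dots,\varphi_{m'}\in\mathcal D(N_m)$. Put
$$S_m:=\sum_{j\le m}c_j,\qquad \Delta_m:=\|f_{m'}\|^2-\|f_{m-1}\|^2=\sum_{j:\ j<m<j+\omega_j}c_j^2 .$$

Let $A>0$ and $\phi/A\in A_1(\mathcal D(N_m))$. Writing $f_{m'}=(f-\phi)+\phi-G_{m'}$, we get
$$\langle f_{m-1},f_{m'}\rangle\le\|f-\phi\|\,\|f_{m-1}\|+t^{-1}c_m(A+S_{m-1}).$$
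Also $\langle f_{m-1},f_{m'}\rangle\ge\|f_{m-1}\|^2-\frac12\|f_{m'}-f_{m-1}\|^2$. Lemma 2.1 now yields
$$\|f_{m-1}\|^2\le\|f-\phi\|\,\|f_{m-1}\|+t^{-1}c_m(A+S_{m-1})+C(t)\,\omega_m^{1/3}\Delta_m.\tag{2.3}$$

Suppose that $\|f_m\|^2\downarrow\alpha>0$. Choose $\phi\in\operatorname{span}\mathcal D$ with $\|f-\phi\|\,\|f\|\le\alpha/2$. For a suitable $A$ and all large $m$,
$$\alpha/2\le t^{-1}c_m(A+S_{m-1})+C(t)\,\omega_m^{1/3}\Delta_m .$$
Multiply by $\min(1/m,\omega_m^{-4/3})$ and sum over $m$. The left side diverges by Cauchy's condensation test. The right side converges, because $\sum c_m(A+S_{m-1})/m<\infty$ by Hardy's inequality and $\sum\Delta_m/\omega_m\le\sum c_j^2$. This is a contradiction. $\square$

We turn to rates. The following estimate is known for unrestricted search.

**Theorem 2.3** (DeVore and Temlyakov, 1996 [3], for $t=1$; Temlyakov, 2000 [12]). *If the search runs over all of $\mathcal D$ and $f$ lies in the closed convex hull of $\mathcal D$, then*
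$$\|f_m\|\le C(t)\,m^{-r},\qquad r:=\frac{t}{2(2+t)} .$$

For restricted search we use the class introduced in [13],
$$\mathcal A_1^b(K,\mathcal D):=\{f:\ \operatorname{dist}(f,A_1(\mathcal D(n)))\le Kn^{-b}\ \text{ for all } n\ge1\},\qquad b,K>0 .$$
On this class the RWCGA has error $O(m^{-1/2})$ as soon as $N_m\ge Cm^{1/(2b)}$ [13].

**Theorem 2.4.** *Let $a>0$ and $N_m\ge m^a/C_0$, and let $\mathcal N$ have a lag $\omega_m\le C_0m^\theta$. Let $f\in\mathcal A_1^b(K,\mathcal D)$.*

(i) *If $0\le\theta<3/4$ and $ab>r$, then $\|f_m\|\le Cm^{-r}$.*

(ii) *If $\theta=3/4$, then $\|f_m\|\le Cm^{-\rho}$ for some $\rho>0$.*

*The numbers $C$ and $\rho$ depend only on $t,a,b,\theta,C_0,K$.*

*Proof.* Put $B_m:=1+S_m$ and $R_m:=(\|f_{m-1}\|^2-c_mB_{m-1}/t)_+$. By (2.3) with $A=1$,
$$R_m\le Cm^{-ab}\|f_{m-1}\|+Cm^{\theta/3}\Delta_m .$$
Let $\rho\in(0,1/4]$, with $\rho=r$ in case (i). It suffices to bound $\Gamma:=(M+1)^\rho\|f_M\|$ for those $M$ that satisfy
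$$(m+1)^\rho\|f_m\|\le\Gamma,\qquad 0\le m\le M.$$
Since $\|f\|\le1+K$, we may assume that $\Gamma\ge1$ and $M\ge2n_0$. Here $n_0$ is a large number depending only on the parameters, chosen in particular so that $n'\ge n/2$ for $n\ge n_0$. The constants $C,c$ below do not depend on $n_0$ or $\rho$.

For $n_0\le n\le M$ let $I(n)$ be the set of integers in $[n,\min(2n,M)]$. Each $c_j^2$ occurs in fewer than $\omega_j$ of the sums $\Delta_m$. Hence
$$\sum_{m\in I(n)}R_m\le Cn^{1-ab}\|f_{n'}\|+Cn^{4\theta/3}\bigl(\|f_{n'}\|^2-\|f_M\|^2\bigr).\tag{2.4}$$
For $n=\lceil M/2\rceil$, the definition of $R_m$ and the Cauchy–Schwarz inequality give
$$\frac M2\|f_M\|^2\le t^{-1}B_MM^{1/2}\bigl(\|f_{n'}\|^2-\|f_M\|^2\bigr)^{1/2}+\sum_{m\in I(n)}R_m.\tag{2.5}$$

We first prove (ii). We have
$$B_M\le1+\sum_{2^i\le M}2^{i/2}\|f_{2^i-1}\|\le CM^{1/2}\|f_M\| .$$
In (2.5) we have $n'\ge M/4$, so $\|f_{n'}\|^2-\|f_M\|^2\le C\rho\|f_M\|^2$. Thus (2.4) and (2.5) imply
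$$\|f_M\|\le C\rho^{1/2}\|f_M\|+CM^{-ab}.$$
For sufficiently small $\rho\le ab$ this bounds $\Gamma$.

To prove (i), put $2\epsilon:=\min(ab-r,\,1-4\theta/3)>0$ and $R^*:=\Gamma^2n^{-2r}$. Then
$$\max_{I(n)}R_m\le R^*,\qquad\sum_{I(n)}c_m^2\le R^*,\qquad\sum_{I(n)}R_m\le CR^*n^{1-2\epsilon}.\tag{2.6}$$
For large $n_0$, (2.5) now gives $B_M\ge c\,\Gamma M^{1/2-r}$. Since $t(1/2-r)=2r$, it follows that
$$\|f_M\|^2B_M^t\ge c\,\Gamma^{2+t}.\tag{2.7}$$

Next we bound the same quantity from above. From $B_m^t-B_{m-1}^t\le tc_mB_{m-1}^{t-1}$ we get
$$\|f_m\|^2B_m^t-\|f_{m-1}\|^2B_{m-1}^t\le R_m(B_m^t-B_{m-1}^t).$$
By concavity, $\sum_{m\in J}(B_m^t-B_{m-1}^t)\le(\sum_{m\in J}c_m)^t$ for any finite set $J$. Apply this to $J=\{m\in I(n):R_m>y\}$ and integrate over $0<y<R^*$. Jensen's inequality gives
$$\sum_{I(n)}R_m(B_m^t-B_{m-1}^t)\le(R^*)^{1-t}\Bigl(\sum_{I(n)}R_mc_m\Bigr)^t .$$
By (2.6) and the Cauchy–Schwarz inequality, $\sum_{I(n)}R_mc_m\le C(R^*)^{3/2}n^{1/2-\epsilon}$. So the right side is at most $C\Gamma^{2+t}n^{-t\epsilon}$. Summing over $n=2^in_0\le M$ and using (2.7), we find
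$$c\,\Gamma^{2+t}\le\|f_{n_0}\|^2B_{n_0}^t+Cn_0^{-t\epsilon}\,\Gamma^{2+t}.$$
For large $n_0$ the last term is absorbed into the left side. Since $B_{n_0}\le1+n_0^{1/2}\|f\|$, this bounds $\Gamma$. $\square$

### Example

Let $a\ge1$. We show that the order $m^{-r}$ cannot be improved, even for an increasing sequence $N_m=m^a+O(1)$. For $t=1$ this order is $m^{-1/6}$, whereas the sharp exponent for unrestricted search is $0.182\ldots$ [10, 5]. The construction is in the spirit of [7, 5].

Two conventions apply here and in Section 3. First, unused positions in the dictionary are filled with new orthonormal vectors, orthogonal to everything else, and $H$ is the closed span of the dictionary. Second, adapting a device used in [5], we call
$$e^*,\qquad \varepsilon y+(1-\varepsilon^2\|y\|^2)^{1/2}e^*$$
an *anchor pair* for $y$, where $e^*$ is a new unit vector and $\varepsilon>0$ is small. The symmetric convex hull of the pair contains $\varepsilon y/2$. Its inner products with any $z\perp e^*$ are $0$ and $\varepsilon\langle z,y\rangle$.

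Let $\{e_i\}$ be orthonormal and $\beta:=1/2+r$. Take a finitely supported probability vector $\{\pi_l\}_{l\ge0}$ with $\sum\pi_l^2=2r$, and put
$$V_m:=\sum_l\pi_le_{m+l},\qquad W_m:=V_1+\dots+V_m,\qquad\gamma_l:=\langle V_m,V_{m+l}\rangle .$$
Then $\gamma_0=2r$ and $\sum_{l\ge1}\gamma_l=1-\beta=2r/t$. By dilating the support of $\pi$ we arrange that $\nu:=\sum_{l\ge1}l\gamma_l\ge\beta/t$. Let $l_*$ be the largest $l$ with $\gamma_l>0$. For $j>l_*$ we have $\langle W_j,V_j\rangle=\beta$, and $n_j:=\|W_j\|^2$ satisfies $n_j-n_{j-1}=1$.

Fix a large $m_0$. Let $f_{m_0}=f$ be a positive multiple of $W_{m_0}$, and for $m>m_0$ let $f_m$ be the projection of $f_{m-1}$ onto the line spanned by $W_m$. Then $f_m=\alpha_mW_m$ with $\alpha_m=(1-\beta/n_m)\alpha_{m-1}$, so $\|f_m\|\asymp m^{-r}$. Moreover,
$$f_{j-1}-f_j=\alpha_{j-1}U_j,\qquad U_j:=\beta W_j/n_j-V_j,\qquad\|U_j\|^2=2r-\beta^2/n_j .$$
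For $m\ge j>m_0$,
$$\langle W_m,U_j\rangle=\frac{\beta}{n_j}\langle W_m-W_j,W_j\rangle-\sum_{l=1}^{m-j}\gamma_l .$$
If $m-j\ge l_*$, then $t|\langle W_m,U_j\rangle|=2r-t\beta\nu/n_j$. Otherwise $t|\langle W_m,U_j\rangle|\le2r-t\gamma_{l_*}+O(1/j)$. In both cases
$$t|\langle W_m,U_j\rangle|\le\|U_j\|^2\le\|U_j\|\,\|U_{m+1}\|.\tag{2.8}$$

Put $N_m:=\lfloor m^a\rfloor$ for $m\le m_0$ and $N_m:=\lfloor m^a\rfloor+2$ afterwards. Place $U_m/\|U_m\|$ at position $N_m$ for $m>m_0$, and place an anchor pair for $W_{m_0}$ at positions $N_{m_0}+1$ and $N_{m_0}+2$.

The first $m_0$ iterations leave $f$ unchanged. The remaining ones are admissible for small $\varepsilon$, by (2.8) and the boundedness of $\langle W_m,W_{m_0}\rangle$. Finally, a sufficiently small multiple of $W_{m_0}$ belongs to $\mathcal A_1^b(K,\mathcal D)$.

## 3. Divergence of the RPGA

A realization of the RPGA is a realization of the RWGA for every $t$. Thus the following theorem completes the proof of Theorem 1.1.

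**Theorem 3.1.** *For every $a\ge1/2$ there are a dictionary $\mathcal D$ in $\ell_2$, a nonzero $f\in A_1(\mathcal D(2))$ and a depth sequence*
$$N_m=m^a\bigl(1+O(m^{-1/4}\ln^4m)\bigr),\qquad m\to\infty,$$
*such that the RPGA has exactly one realization, and $\|f_m\|\ge\|f\|/2$ for all $m$.*

The residual will follow a curve on the unit sphere while losing little of its norm. This general plan comes from [8, 6], as does the use of long alternations of two projections to imitate another map.

The additional difficulty here is that each selected element must beat all elements preceding it in the dictionary. To meet this requirement we split each increment of the curve into two parts, executed at different depths. Each part is almost orthogonal to the curve at all times when its own kind of search is deeper. The two depths are governed by
$$P(s):=s+3\operatorname{dist}(s,2\mathbb Z),\qquad Q(s):=s-3\operatorname{dist}(s,2\mathbb Z).$$
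Both functions tend to infinity, although one falls whenever the other rises.

### The curve

Let $\Lambda(u):=(1-|u|)_+$ and $\lambda(u):=\{\Lambda(u-i)\}_{i\in\mathbb Z}\in\ell_2(\mathbb Z)$. Then $1/2\le\|\lambda(u)\|^2\le1$. Define
$$\xi(u):=\Bigl(\tfrac12\lambda(u),\ \bigl(\|\lambda(u)\|^{-2}-\tfrac14\bigr)^{1/2}\lambda(u)\Bigr)\in\ell_2(\mathbb Z)\oplus\ell_2(\mathbb Z).$$
This is a continuous curve of unit vectors. On each interval $[i,i+1]$ it has uniformly bounded first and second derivatives, and it involves only the coordinates with indices $i$ and $i+1$.

For each *scale* $w\in\{2^{-3},2^{-4},\dots\}$, let $\tau_w$ be the continuous function with $\tau_w(0)=0$ that has slope $1/w$ on $[k,k+1-4w]$ and is constant on $[k+1-4w,k+1]$, for all $k\in\mathbb Z$. It takes integer values on $w\mathbb Z$. Put
$$x_w(s):=\sqrt{48}\,w\,\xi(\tau_w(s)),\qquad x(s):=\bigoplus_wx_w(s).$$
Then $\|x(s)\|=1$, and the curves $x_w$ are uniformly Lipschitz.

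Each coordinate function of $x$ is supported in an interval of length at most $6w<1$. Let $X_k$ be the closed span of the coordinate vectors whose coordinate functions do not vanish identically on $[k,k+1]$. Then
$$X_k\perp X_l\quad\text{if }|k-l|\ge2.\tag{3.1}$$

Each of the following functions of $u$ equals $\langle z,x(u)\rangle$, where $z\in X_k$ is a multiple of a coordinate vector of scale $w$ and $\|z\|\le1/w$:

* the hat $\Lambda((u-u_0)/w)$, provided that $u_0\in w\mathbb Z$ and its support lies in $[k,k+1-4w]$;
* the trapezoid $T_{k,w}(u):=\Lambda(\tau_w(u)-\tau_w(k))$, which equals $1$ on $[k-4w,k]$ and vanishes outside $[k-5w,k+w]$.

In the next two lemmas $0<\delta\le1/8$, $L:=\ln(1/\delta)$, and all constants are absolute.

**Lemma 3.1.** *Let $w\ge\delta$ be a scale, and let $J\subset[k,k+1-4w]$ be an interval of length at most $2w$ with endpoints in $w\mathbb Z$. Let $F$ be a Lipschitz function supported in $J$ whose derivative has variation at most $V$ on $\mathbb R$. Then there is $z\in X_k$ with*
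$$\|z\|\le CVL^{1/2},\qquad\sup_u|\langle z,x(u)\rangle-F(u)|\le CV\delta .$$

*Proof.* We use the Faber–Schauder expansion. Let $F_v$ be the piecewise linear interpolant of $F$ on $v\mathbb Z$. Then $F_w$ is zero or a multiple of one hat of scale $w$, with coefficient at most $Vw$ in modulus.

For a scale $v<w$, the difference $F_v-F_{2v}$ is a combination of hats of scale $v$ with nonoverlapping supports in $J$. Each coefficient is bounded by $v$ times the variation of $F'$ inside the corresponding support. So each of these functions is represented by a vector of its own scale with norm at most $V$.

Add these $O(L)$ orthogonal vectors down to the scale $v\in[\delta,2\delta)$, and use $|F-F_v|\le Vv$. $\square$

**Lemma 3.2.** *Let $k\le s<s+\delta\le k+1$. Then $x(s+\delta)-x(s)=p+q$, where $p,q\in X_k$, $\|p\|+\|q\|\le C\delta L^{3/2}$, and*
$$|\langle p,x(u)\rangle|\le C\delta^2L\ \text{ if }P(u)\ge P(s),\qquad|\langle q,x(u)\rangle|\le C\delta^2L\ \text{ if }Q(u)\ge Q(s).$$

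*Proof.* Assume that $k$ is even. For odd $k$ the roles of $P$ and $Q$ are interchanged. Put $h:=s-k\in[0,1)$. From the definitions of $P$ and $Q$,
$$\begin{aligned}P(u)\ge P(s)&\ \Longrightarrow\ u\notin(k-2h,s),\\ Q(u)\ge Q(s)&\ \Longrightarrow\ u\in[k-h/2,s]\ \text{ or }\ u\ge k+1+(1-h)/2.\end{aligned}\tag{3.2}$$

Let $d_w:=x_w(s+\delta)-x_w(s)$, $d:=\bigoplus_wd_w$ and $I_w(u):=\langle d_w,x_w(u)\rangle$. Since $\|d_w\|\le C\min(\delta,w)$, we have $\|d\|\le C\delta L^{1/2}$ and $\sum_{w<\delta}|I_w|\le C\delta^2$. Also $d_w=0$ if $4w\ge1-h$. There remain $O(L)$ scales, those with $\delta\le w<(1-h)/4$. Fix one of them.

The vector $d_w$ involves no index greater than $\tau_w(k+1)$. Hence $I_w(u)=0$ for $u\ge k+1+w$, and in particular
$$I_w(u)=0\quad\text{for }u\ge k+1+(1-h)/2.\tag{3.3}$$
Since $\|x_w\|$ is constant, $I_w(s)=-\|d_w\|^2/2=O(\delta^2)$. Further, $|I_w'|\le C\delta$, and $I_w'$ has variation at most $C\delta$ on any interval of length $2w$.

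We construct $p_w\in X_k$ with $\|p_w\|\le C\delta L^{1/2}$ and
$$\langle p_w,x(u)\rangle=\begin{cases}I_w(u)+O(\delta^2),&u\in[k-h/2,s],\\ O(\delta^2),&u\notin(k-2h,s).\end{cases}\tag{3.4}$$

*Case 1: $h\ge w$.* Take $u_0\in w\mathbb Z$ with $u_0+w\le s<u_0+2w$. Then $J:=[u_0,u_0+2w]\subset[k,k+1-4w]$, and $I_w=0$ on $(-\infty,u_0]$. Put
$$F(u):=I_w(u)-I_w(s)\frac{u-u_0}{s-u_0}\quad\text{on }[u_0,s],$$
and $F:=0$ elsewhere. Lemma 3.1 applies with $V\le C\delta$ and provides $p_w$.

*Case 2: $h<w$.* Now $I_w$ is constant on $[k-h/2,k]$, and $|I_w|\le C\delta(h+\delta)$ on $[k,s]$. If $h\le\delta$, take $p_w:=0$.

If $h>\delta$, choose a scale $v\in[h/8,h/4)$. The trapezoid $T_{k,v}$ equals $1$ on $[k-h/2,k]$ and vanishes outside $(k-2h,s)$. The function $I_w(k)T_{k,v}$ is represented exactly by a vector of norm at most $C\delta$. Put
$$F(u):=I_w(u)-I_w(k)T_{k,v}(u)-I_w(s)\frac{u-k}{h}\quad\text{on }[k,s],$$
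and $F:=0$ elsewhere. Lemma 3.1 applies to $F$ with $J=[k,k+w]$ and $V\le C\delta$. The sum of the two vectors is the required $p_w$.

Finally, put $p:=\sum_wp_w$ and $q:=d-p$. The assertions follow from (3.2), (3.3) and (3.4). $\square$

### Proof of Theorem 3.1

**1). Discretization.** Let $k_0$ be a large integer. For $k\ge k_0$ divide $[k,k+1]$ into $n_k:=\lceil k\ln^6k\rceil$ equal parts. List the division points as $k_0=s_1<s_2<\cdots$, and put
$$x^j:=x(s_j),\qquad\sigma_j:=\frac{\ln^2k}{n_k}\ \text{ for }s_j\in[k,k+1),\qquad\sigma_0:=\sigma_1 .$$
In parts 1)–4), the symbol $o(\cdot)$ refers to $k_0\to\infty$ and is uniform in all indices. We have
$$\sum_{j\ge1}\sigma_j^2\le\sum_{k\ge k_0}\frac1{k\ln^2k}=o(1).\tag{3.5}$$
Lemma 3.2 gives $x^{j+1}-x^j=p_j+q_j$ with $\|p_j\|+\|q_j\|=o(\sigma_j)$ and
$$\langle p_i,x^j\rangle=o(\sigma_i^2)\ \text{ if }P(s_i)\le P(s_j),\qquad\langle q_i,x^j\rangle=o(\sigma_i^2)\ \text{ if }Q(s_i)\le Q(s_j).\tag{3.6}$$

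Adjoin new orthonormal vectors $e_0,e_1,\dots$ and $e_1',e_2',\dots$. Call $i$ and $j$ *near* if $|s_i-s_j|<2$. In that case $\sigma_i/\sigma_j=1+o(1)$. If $i$ and $j$ are not near, then by (3.1) the vectors $x^j,p_j,q_j,e_{j-1},e_j,e_j'$ are orthogonal to all the corresponding vectors with index $i$.

**2). The prescribed steps.** By a *step with a unit vector $g$* we mean the map $y\mapsto y-\langle y,g\rangle g$. Put
$$Y_j:=x^j+\sigma_{j-1}e_{j-1},\qquad Z_j:=x^j+p_j+2\sigma_je_j .$$
Cycle $j$ will take $Y_j$ to a multiple of $Z_j$ in one step, and then to a multiple of $Y_{j+1}$ by an alternation.

Let $\kappa_j:=\langle Y_j,Z_j\rangle/\|Z_j\|^2$ and
$$U_j:=Y_j-\kappa_jZ_j=(1-\kappa_j)x^j-\kappa_jp_j+\sigma_{j-1}e_{j-1}-2\kappa_j\sigma_je_j .$$
By (3.6),
$$1-\kappa_j=\frac{\langle p_j,x^j+p_j\rangle+4\sigma_j^2}{\|Z_j\|^2}=(4+o(1))\sigma_j^2,\qquad\|U_j\|^2=(5+o(1))\sigma_j^2.\tag{3.7}$$
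The step with $g_j:=U_j/\|U_j\|$ takes $Y_j$ to $\kappa_jZ_j$, with coefficient $\|U_j\|$.

Next let $V_j:=Z_j-Y_{j+1}=\sigma_je_j-q_j$, $v_j:=V_j/\|V_j\|$ and $\mu_j:=\langle Z_j,v_j\rangle$. Then $\|V_j\|=(1+o(1))\sigma_j$ and $\mu_j=(2+o(1))\sigma_j$. Put $l_j:=\lceil\sigma_j^{-2}\rceil$, and define $\vartheta_j\in(0,\pi/2)$ by
$$\cos^{2l_j}\vartheta_j=1-\|V_j\|/\mu_j=\tfrac12+o(1).$$
Thus $\vartheta_j^2=(\ln2+o(1))\sigma_j^2$, and so $\sigma_j/2\le\sin\vartheta_j\le\sigma_j$. Put
$$g_j':=v_j\sin\vartheta_j+e_j'\cos\vartheta_j .$$

Starting from $Z_j$, make $2l_j$ steps, alternately with $g_j'$ and $-e_j'$. They affect only the component in the plane of $v_j$ and $e_j'$. Two consecutive steps act on it by
$$\mu v_j\ \longmapsto\ \mu\cos\vartheta_j\,(v_j\cos\vartheta_j-e_j'\sin\vartheta_j)\ \longmapsto\ \mu\cos^2\vartheta_j\,v_j,$$
with coefficients $\mu\sin\vartheta_j$ and $\mu\sin\vartheta_j\cos\vartheta_j$. Hence the alternation takes $Z_j$ to $Z_j-V_j=Y_{j+1}$, and all its coefficients are at least $\sigma_j^2/3$. All intermediate vectors have the form
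$$Z_j-\zeta V_j+\zeta'e_j'=x^j+p_j+\zeta q_j+(2-\zeta)\sigma_je_j+\zeta'e_j',\qquad0\le\zeta\le1.\tag{3.8}$$
At each step, the unused member of the pair is orthogonal to the current vector.

Cycle $j$ therefore takes $Y_j$ to $\kappa_jY_{j+1}$. By (3.5) and (3.7), $\prod_j\kappa_j=1-o(1)$. If we start from a positive multiple $f$ of $Y_1$ and perform the cycles in succession, the norm never falls below $\|f\|/2$.

**3). The order of the dictionary.** Give $g_j$ the label $P(s_j)+2$, and give the pair $g_j',e_j'$ the label $Q(s_j)$. Both labels lie in $[s_j-3,s_j+5]$. Arrange all these elements by increasing label, keeping each pair together and otherwise breaking ties arbitrarily.

Put an anchor pair for $Y_1$ in the first two positions, and take $f:=\varepsilon Y_1/2\in A_1(\mathcal D(2))$. If step $m$ uses $g_j$, let $N_m$ be the position of $g_j$. If it belongs to the $j$th alternation, let $N_m$ be the later of the positions of $g_j'$ and $e_j'$. The exact positions are fixed in part 5).

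**4). The prescribed steps are the greedy ones.** By homogeneity we omit the positive factor in front of the residual. In cycle $j$, elements whose index is not near $j$ are orthogonal to the residual. So we consider only indices $i$ near $j$.

At the first step the residual is $Y_j$, and $\langle Y_j,g_j\rangle=(\sqrt5+o(1))\sigma_j$. We have $\langle Y_j,e_i'\rangle=0$ and $|\langle Y_j,g_i'\rangle|\le(1+o(1))\sigma_j$. If $g_i\in\mathcal D(N_m)$ and $i\ne j$, then $P(s_i)\le P(s_j)$, and (3.6) gives
$$\langle Y_j,U_i\rangle=(1-\kappa_i)\langle x^j,x^i\rangle-2\kappa_i\sigma_i^2\,\mathbf 1_{\{i=j-1\}}+o(\sigma_j^2).$$
For $i=j-1$ this equals $(2+o(1))\sigma_j^2$. For other $i$ its modulus is at most $(4+o(1))\sigma_j^2$. Hence $|\langle Y_j,g_i\rangle|\le(4/\sqrt5+o(1))\sigma_j$, which is smaller than $\langle Y_j,g_j\rangle$.

During the alternation no $g_i$ with $i$ near $j$ is available, since
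$$P(s_i)+2\ge s_i+2>s_j\ge Q(s_j).$$
If a pair with index $i\ne j$ is available, then $Q(s_i)\le Q(s_j)$. The vector (3.8) is orthogonal to $e_i'$, and by (3.6) its inner product with $g_i'$ is
$$-\frac{\sin\vartheta_i}{\|V_i\|}\,\langle x^j+p_j+\zeta q_j,\ q_i\rangle=o(\sigma_j^2).$$
The prescribed coefficient is at least $\sigma_j^2/3$, so it is larger.

Now fix $k_0$ so large that all these comparisons are strict. The residual is orthogonal to $Y_1$ after finitely many steps. So for small $\varepsilon$ the anchor pair also loses every comparison. Thus the prescribed steps form the only realization of the RPGA.

**5). The positions.** Constants may now depend on $k_0$ and $a$. Let $M_k$ be the total number of steps in the cycles with $s_j<k$. For large $k$,
$$M_{k+1}-M_k\asymp\frac{n_k^3}{\ln^4k}\asymp k^3\ln^{14}k,\qquad M_k\asymp k^4\ln^{14}k .$$
Since $a\ge1/2$, it follows that
$$M_k^a\ge ck^2\ln^7k,\qquad M_{k+1}^a-M_k^a\ge ck\ln^7k .$$
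There are $O(k^2\ln^6k)$ elements with label less than $k$, and $O(k\ln^6k)$ elements with label in $[k,k+1)$. We can therefore keep the order of part 3) and, for all large $k$, place the elements with labels in $[k,k+1)$ at positions in $(M_k^a,M_{k+1}^a]$. The vectors that fill the unused positions are orthogonal to all residuals.

If $M_k<m\le M_{k+1}$ and $k$ is large, then $M_{k-3}^a<N_m\le M_{k+6}^a$. Hence
$$N_m/m^a=1+O(1/k)=1+O(m^{-1/4}\ln^{7/2}m).$$
The closed span of the dictionary is separable and infinite-dimensional, so it is isometric to $\ell_2$. $\square$

### Remarks

The exponent $1/3$ in Lemma 2.1 cannot be lowered. The cycles with $s_j\in[k,k+2)$ contain $n\asymp k^3\ln^{14}k$ steps. They turn the residual through a right angle and remove only a fraction $O(1/(k\ln^2k))$ of its squared norm. The factor in (2.2) must therefore be at least $cn^{1/3}/\ln^3n$ for these $n$.

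On the power scale the threshold is exact, but a logarithmic gap remains. A lag of order $(m\ln m)^{3/4}$ guarantees convergence, while a lag of order $m^{3/4}\ln^4m$ does not. For $0<a<1/2$, the condition $\eta\ge1/4$ in (1.1) is still sufficient by Theorem 2.2, and we have not determined whether it is necessary.
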